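# Limits of the Primal View on Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed points of belief propagation (BP) are stationary points, over reparameterizations, of the Bethe log-partition function. One may hope for other functions with this property, which would estimate other quantities or account for short loops. We show that essentially none exist. On any factor graph of large enough diameter, consider a smooth sum of local terms that is stationary at all BP fixed points. Near each non-degenerate fixed point it is a multiple of the Bethe function, up to local terms that ignore the messages and terms quadratic in the message error. Hence marginals, the entropy and loop corrections have no stationary local form. We also prove two sharp limits on trees. After $k$ rounds of BP, the Bethe function has the optimal worst-case error among all $k$-round estimators, up to a constant factor and at every temperature. Its saddle can be turned into a minimum by a smooth local rule exactly below the Kesten–Stigum threshold.

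## 1 Introduction

Belief propagation (BP) (Pearl, 1988) approximates the marginals and the partition function of a graphical model. Its fixed points are the stationary points of the Bethe free energy under marginalization constraints (Yedidia et al., 2005). An unconstrained description was given by (Werner, 2010): the fixed points are stationary points, over reparameterizations, of a linear combination $\tilde F$ of local log-partition functions. That paper also shows that these points are saddles, and notes that $\tilde F$ is exact on trees once BP has converged. Related stationary expressions appear in (Chertkov & Chernyak, 2006; Mézard & Montanari, 2009).

Stationarity is useful for two reasons. A message error $\varepsilon$ changes the estimate only by $O(\varepsilon^2)$. Moreover, derivatives with respect to the potentials can be read off locally, without linear response or back-propagation through BP (Welling & Teh, 2004; Eaton & Ghahramani, 2009).

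It is therefore natural to look for better functions of this kind. The main improvements of the Bethe approximation fall into two groups, surveyed in (Tindall et al., 2026). Generalized BP is stationary but needs new messages. Loop and cluster corrections (Chertkov & Chernyak, 2006; Welling et al., 2012) keep the messages but give up stationarity. As far as we know, no result has excluded having both, for instance by adding local terms linear in the marginal inconsistencies.

Our main result is a converse of Werner's theorem. It describes all local functions that are stationary at BP fixed points, and shows that $\tilde F$ is the only non-trivial one. In particular, on ferromagnets with a single short cycle, the best stationary local estimate of the log-partition function has worst-case error exactly $\frac12\log 2$, while a non-stationary local estimate is exact.

This leaves open what can be gained away from fixed points, which we examine on trees. Earlier analyses of unconverged BP bound message errors by contraction (Ihler et al., 2005) or study the iteration itself on ferromagnets (Koehler, 2019). We prove a lower bound for all local estimators and show that $\tilde F$ attains it, even where worst-case message errors do not decay. We also find exactly when the saddle can be replaced by a minimum.

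The main result allows interactions of any order and any finite domains. Throughout, we consider only the messages of ordinary factor-graph BP.

## 2 Gibbs distribution

Let $(V,E)$ be a hypergraph whose hyperedges have at least two elements. Variable $v$ has a finite domain $X_v$ with $|X_v|\ge2$ and lies in $n_v$ hyperedges. The log-partition function is

$$F(\theta)=\log\sum_x\exp\Big[\sum_{v\in V}\theta_v(x_v)+\sum_{a\in E}\theta_a(x_a)\Big]$$

Elements of $V\cup E$ are called *sites*. They are the nodes of the factor graph, which we assume connected. Distances are measured in this graph, so two variables in a common hyperedge are at distance 2.

### 2.1 Reparameterizations

Additive constants do not affect the distribution, so we take every $\theta_s$ to have zero average. We write $\overline f$ for $f$ minus its average.

Let $U_v$ be the space of functions on $X_v$ with zero average. Let $U_a$ be the space of functions on $X_a$ orthogonal to all functions of a single variable. Then $\theta$ can be written uniquely as

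$$\theta_v=h_v-\sum_{a\ni v}\alpha_{av},\qquad \theta_a=J_a+\sum_{v\in a}\alpha_{av}\qquad(1)$$

with $h_v,\alpha_{av}\in U_v$ and $J_a\in U_a$. We call $\eta=(J,h)$ the *model* and identify $\theta$ with $(\eta,\alpha)$. Changing $\alpha$ is a reparameterization, and $F$ depends only on $\eta$.

In an *Ising model*, $E$ is an ordinary graph and $X_v=\{\pm1\}$. We then identify the fields $h_v$ and couplings $J_{uv}$ with the coefficients of $x_v$ and $x_ux_v$.

### 2.2 Local functions

A function of $\theta$, or of $\eta$, has *range* $r$ if it is a sum of terms, each depending only on sites at pairwise distance at most $r$. The terms are otherwise arbitrary and may be tailored to the hypergraph. The partial derivative of such a function at site $s$ depends only on sites within distance $r$ of $s$.

Conversely, let $\Psi$ be a $C^2$ function on a *box*, that is, a product over sites of open convex sets. If its mixed derivatives vanish for all pairs of sites at distance greater than $r$, then $\Psi$ has range $r$. This is the usual Hammersley–Clifford argument. By inclusion–exclusion, $\Psi$ is the sum, over sets of sites, of its mixed differences from a base point, and the difference vanishes for any set containing such a pair.

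## 3 Belief propagation

The beliefs are the distributions

$$p^v=\exp[\theta_v-F^v],\qquad p^a=\exp\Big[\theta_a+\sum_{v\in a}\theta_v-F^a\Big]$$

where $F^v(\theta)$ and $F^a(\theta)$ normalize them. We call $\theta$ a *fixed point* if $p^v$ is the marginal of $p^a$ whenever $v\in a$. The Bethe log-partition function

$$\tilde F=\sum_{v\in V}(1-n_v)F^v+\sum_{a\in E}F^a\qquad(2)$$

has range 2. From (Werner, 2010, Theorem 2 and equation (31)) we use the following: at a fixed point, $\partial\tilde F/\partial\alpha=0$, and $\partial\tilde F/\partial\eta_s$ is the projection $\mu_s$ of $p^s$ onto $U_s$.

### 3.1 Coordinates on fixed points

Choose any $J$ and any positive distributions $m_v$ on $X_v$. For each $a$ there are unique $\alpha_{av}\in U_v$ such that the distribution proportional to $\exp[J_a+\sum_{v\in a}\alpha_{av}]\prod_{v\in a}m_v$ has marginals $m_v$. They depend analytically on $J_a$ and $(m_v)_{v\in a}$. This is the mean parameterization of a minimal exponential family (Wainwright & Jordan, 2008).

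Therefore the fixed points of all models are in one-to-one correspondence with the pairs $z=(J,m)$, through $\theta_v=\overline{\log m_v}$ and

$$h_v=\overline{\log m_v}+\sum_{a\ni v}\alpha_{av}\qquad(3)$$

Every positive consistent family of beliefs arises in this way.

A fixed point is *regular* if $\partial h/\partial m$ is invertible. The determinant is analytic in $z$ and non-zero at $J=0$, so regular fixed points are dense. A *branch* is a smooth map $\eta\mapsto\alpha^*(\eta)$ on a box such that each $(\eta,\alpha^*(\eta))$ is a fixed point. A fixed point lies on a branch if and only if it is regular. We write $\partial_t$ for the total derivative with respect to $\eta_t$ along a branch.

If $J_a$ does not depend on $x_v$, then $\alpha_{av}=0$, and the pair $(a,v)$ can be deleted from the factor graph. If the remaining graph is acyclic, BP is exact. The fixed point is then unique and regular, and $m$ consists of the true marginals.

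### 3.2 Primal functions and linear response

We call a $C^2$ function $G(\eta,\alpha)$ a *primal function* if $\partial G/\partial\alpha=0$ at every fixed point of every model. It may have other stationary points too.

Let $\nu_s(z)\in U_s$ be the value of $\partial G/\partial\eta_s$ at the fixed point $z$. Stationarity gives $\partial_sG=\nu_s$ along any branch. By symmetry of second derivatives,

$$\partial_t\nu_s=(\partial_s\nu_t)^\top,\qquad \partial_t\mu_s=(\partial_s\mu_t)^\top\qquad(4)$$

The second identity is the known symmetry of linear response (Welling & Teh, 2004). We will need to know that this response is not trivial.

**Lemma 1.** *For any variables $s,v,w$ of a connected hypergraph, there is a regular fixed point with $\partial_v\mu_s\ne0$ and $\partial_v\partial_w\mu_s\ne0$.*

*Proof.* Name two states of each variable 0 and 1, and take a spanning tree of the factor graph. Let hyperedge $a$ contribute $\lambda$ if its tree neighbours are all 0 or all 1, and zero otherwise. Let variable $s$ contribute $\log2$ in state 0.

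BP is exact for these interactions, so the derivatives in question are covariances and third cumulants. As $\lambda\to\infty$, all variables equal 1 with probability $1/3$ and all equal 0 otherwise. For the indicators of state 1, the covariance tends to $2/9$ and the third cumulant to $2/27$. ∎

## 4 Uniqueness of the primal function

There are three obvious ways to obtain new primal functions from $\tilde F$. We can multiply it by a constant, add a local function of the model, or add terms that vanish to second order at fixed points. In §4.1 we show that there is no other way, and in §4.2 we draw consequences.

Throughout §4, $r\ge2$ is even, and **some two variables are at distance greater than $4r$**. Some such assumption is needed, because locality is no restriction on a hypergraph of small diameter.

### 4.1 Classification

**Theorem 1.** *For every primal function $G$ of range $r$ there is a number $c$ with the following properties.*

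- *(a) For every branch there is a function $\Psi(\eta)$ of range $2r+2$ such that*
$$G(\eta,\alpha)=c\,\tilde F(\eta,\alpha)+\Psi(\eta)+O(\|\alpha-\alpha^*(\eta)\|^2)$$
- *(b) If the factor graph has no cycle of length at most $4r+2$, there is a single function $\Psi(\eta)$ of range $4r+2$ such that $G=c\tilde F+\Psi$ at all fixed points of all models.*

The idea is to join two distant regions by a single path of interactions. Both sides of (4) then factor, and separation of variables forces $\nu$ to respond like a constant multiple of $\mu$.

*Proof.* Call two sites *far* if their distance is at least $2r+2$. Distances between variables are even, so every variable is far from one of the two variables in our assumption.

*Step 1: the island around a variable.* Fix a variable $s$. Since $r$ is even, $\nu_s$ depends on $z$ only through sites within distance $r$ of $s$. Delete these sites from the factor graph, and call a remaining component *long* if it contains a variable far from $s$.

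Let the *island* $I$ consist of all sites outside the long components. It is connected, contains all variables of each of its hyperedges, and contains no site far from $s$. A variable of $I$ is an *exit* if it lies in a hyperedge outside $I$. Exits exist and are at distance $r$ from $s$.

The restriction $z_I$ is a fixed point of the hypergraph $I$. Its fields $\hat h_v$ are given by (3) with the sum restricted to $a\in I$. Thus $\hat h_v=h_v$ unless $v$ is an exit. If $z_I$ is regular for $I$, then $\nu_s$ and $\mu_s$ are locally functions of $(J_I,\hat h)$, and we put

$$A_v=\frac{\partial\nu_s}{\partial\hat h_v},\qquad B_v=\frac{\partial\mu_s}{\partial\hat h_v}$$

*Step 2: for each exit $v$ there is a number $c_{sv}$ such that $A_v=c_{sv}B_v$ for all regular $z_I$.* Choose a simple path $v=v_0,a_1,v_1,\dots,a_\ell,v_\ell=t$ that stays in a long component after $v_0$ and ends at a variable $t$ far from $s$. Sites within distance $r$ of $t$ are at distance at least $r+2$ from $s$. They therefore lie in this component and do not include $a_1$. Hence $\nu_t$ depends neither on $z_I$ nor on $J_{a_1}$.

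Extend a regular $z_I$ to a fixed point $z$ as follows. Outside $I$, let all $m_u$ be uniform, and let $J_a=0$ except on the path. In the belief of $a_i$, couple $v_{i-1}$ with $v_i$ and leave the other variables independent. Then $J_{a_i}$ depends only on this pair.

Let $K_i\colon U_{v_i}\to U_{v_{i-1}}$ send $g$ to $\mathbb E[g(x_{v_i})\mid x_{v_{i-1}}]$ minus its average. Every sufficiently small linear map can be obtained as $K_i$, by perturbing the product distribution with a matrix of zero row and column sums. Fix $K_2,\dots,K_\ell$, independently of $z_I$, so that $P=K_2\cdots K_\ell\ne0$. We leave $K_1$ free.

Now keep $J$ fixed and let the fields vary. By (3),

$$\prod_{i=1}^\ell p^{a_i}(x_{v_i}\mid x_{v_{i-1}})=\text{const}\cdot\exp\Big[\alpha_{a_1v}+\sum_{i=1}^\ell(J_{a_i}+h_{v_i})\Big]\qquad(5)$$

where the constant does not depend on $x$. Summing over $x_{v_1},\dots,x_{v_\ell}$ determines $\alpha_{a_1v}$. Since $\hat h_v=h_v-\alpha_{a_1v}$, we get

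$$\hat h_v=h_v+\log\sum_{x_{v_1},\dots,x_{v_\ell}}\exp\sum_{i=1}^\ell(J_{a_i}+h_{v_i})+\text{const}\qquad(6)$$

All other variables $u$ of $I$ have $\hat h_u=h_u$.

Thus $h$ determines $\hat h$, which locally determines $m$ on $I$. The Markov chain (5) then determines $m$ on the path, and elsewhere $m_u\propto e^{h_u}$. All these maps are smooth, so $z$ is regular.

We compute both sides of (4). By (6), $\partial\hat h_v/\partial h_t=K_1P$, and so

$$\partial_t\nu_s=A_vK_1P$$

A change of $h_s$ affects neither the chain (5) nor any $\hat h_u$ with $u\ne s$. By (4) for the hypergraph $I$, we have $\partial_sm_v=B_v^\top$. Hence $\partial_sm_{v_i}=(B_vK_1\cdots K_i)^\top$. No other argument of $\nu_t$ moves, so

$$(\partial_s\nu_t)^\top=B_vK_1P',\qquad P'=\sum_{i=1}^\ell K_2\cdots K_i\Big(\frac{\partial\nu_t}{\partial m_{v_i}}\Big)^{\!\top}$$

Neither $P$ nor $P'$ depends on $z_I$ or $K_1$.

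By (4), $A_vK_1P=B_vK_1P'$ for all small $K_1$, and by linearity for all $K_1$. Fix $g$ with $Pg\ne0$ and take $K_1=f(Pg)^\top$ for an arbitrary $f\in U_v$. Applying both sides to $g$ gives

$$\|Pg\|^2A_vf=\langle Pg,P'g\rangle\,B_vf$$

This proves the claim with $c_{sv}=\langle Pg,P'g\rangle/\|Pg\|^2$.

*Step 3: the number does not depend on the exit.* Let $v,w$ be two exits. By Step 2, $\nu_s-c_{sv}\mu_s$ is locally independent of $\hat h_v$. So is its derivative with respect to $\hat h_w$, which equals $(c_{sw}-c_{sv})B_w$. By Lemma 1 applied to $I$, the matrix $B_w$ does depend on $\hat h_v$ at some regular point. Hence $c_{sv}=c_{sw}=:c_s$.

Let both $z$ and $z_I$ be regular, and let $t$ be any site far from $s$. Then $t\notin I$, so a change of $\eta_t$ moves $(J_I,\hat h)$ only at exits. Therefore

$$\partial_t\nu_s=\sum_{\text{exits }v}A_v\,\partial_t\hat h_v=c_s\,\partial_t\mu_s\qquad(7)$$

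By density and continuity, $\partial_t\nu_s=c_s\partial_t\mu_s$ at every regular $z$.

*Step 4: the number does not depend on the site.* For far variables $s,t$, equations (4) and (7) give $(c_s-c_t)\partial_t\mu_s=0$, so $c_s=c_t$ by Lemma 1. The two variables in our assumption are far from each other, and every variable is far from one of them. Hence all $c_s$ equal one number $c$. Using (4) again,

$$\partial_t(\nu_s-c\mu_s)=0\qquad(8)$$

whenever $s,t$ are far and at least one of them is a variable.

Let $a,a'$ be hyperedges at distance greater than $2r+2$. Changing $J_{a'}$ with $m$ fixed does not change $\nu_a-c\mu_a$. In the model, it changes only $J_{a'}$ and the fields $h_u$ with $u\in a'$. These variables are far from $a$, so their fields contribute nothing by (8). Hence (8) also holds for $s=a$ and $t=a'$.

*Step 5: integration.* On a branch, put $\Psi(\eta)=(G-c\tilde F)(\eta,\alpha^*(\eta))$. Then $\partial_s\Psi=\nu_s-c\mu_s$, so $\Psi$ has range $2r+2$ by (8) and §2.2. Since $G-c\tilde F$ is stationary in $\alpha$, statement (a) follows.

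Under the assumption of (b), every island is a tree, because it lies within distance $2r+1$ of $s$. Then $(J_I,\hat h)$ are global coordinates for $z_I$ and range over a vector space. By Steps 2–4, $\nu_s-c\mu_s$ does not depend on $\hat h$ at exits. It is therefore a $C^1$ function $\psi_s$ of the model restricted to $I$.

Every model has a fixed point, by Brouwer's theorem, so models with a regular fixed point are dense. By (4) and continuity, the Jacobian of $(\psi_s)_{s\in V}$ with respect to $h$ is symmetric everywhere. Thus $(\psi_s)$ is the $h$-gradient of

$$\Psi_1(J,h)=\sum_{s\in V}\int_0^1\langle\psi_s(J,\lambda h),h_s\rangle\,\mathrm d\lambda$$

which has range $4r+2$.

As a function of $z$, the difference $G-c\tilde F-\Psi_1$ has zero derivative in $m$, so it equals some $\Psi_0(J)$. Evaluate it at uniform $m$. There $\theta_v=0$, each $\theta_a$ depends only on $J_a$, and term $s$ of $\Psi_1$ depends only on hyperedges within distance $2r+1$ of $s$. So $\Psi_0$ has range $4r+2$, and $\Psi=\Psi_0+\Psi_1$ proves (b). ∎

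In case (b), the difference of $G$ between two fixed points of one model is $c$ times the difference of $\tilde F$. So primal functions offer no new criterion for choosing among fixed points.

### 4.2 Marginals, entropy and loop corrections

For far variables $s,t$, equation (8) reads

$$\partial_t\partial_sG=c\,\partial_t\partial_s\tilde F\qquad(9)$$

with the same $c$ at all regular fixed points. This involves only the values of $G$ at fixed points. If an estimate violates (9), no terms vanishing at fixed points can turn it into a primal function of range $r$.

**Corollary 1.** *For Ising models, no primal function of range $r$ agrees at all fixed points with the BP mean of a given variable, or with the Bethe entropy.*

*Proof.* Join the given variable $s$ to a far variable $t$ by a path of $\ell$ edges with couplings $J>0$. Set all other couplings, and all fields except $h_s,h_t$, to zero. BP is exact. With $\rho=\tanh^\ell J$, at $h_t=0$ we have

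$$\partial_t\partial_sF=\rho/\cosh^2h_s$$

The mean is $\partial_sF$, and the entropy is $F-J\,\partial F/\partial J-h_s\partial_sF-h_t\partial_tF$. Dividing their mixed derivatives by $\partial_t\partial_sF$ gives, respectively,

$$-2\tanh h_s\qquad\text{and}\qquad 2h_s\tanh h_s-1-J\rho'/\rho$$

Neither is constant, contrary to (9). ∎

For loop corrections we obtain an exact bound. Let $(V,E)$ be an ordinary graph with a cycle, and let $\Gamma$ be a connected spanning subgraph with exactly one cycle $C$. A *ferromagnet on $\Gamma$* is an Ising model with non-negative couplings on $\Gamma$, zero couplings elsewhere, and arbitrary fields.

For these models, the function

$$\tilde F+\log\sum_{x_C}\frac{\prod_{a\in C}p^a(x_a)}{\prod_{v\in C}p^v(x_v)}$$

equals $F$ at the fixed point (Chertkov & Chernyak, 2006; Welling et al., 2012). It has range $r$ if $C$ has at most $r$ edges. Requiring stationarity destroys this gain.

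**Theorem 2.** *For every primal function $G$ of range $r$, the supremum of $|G-F|$ over fixed points of ferromagnets on $\Gamma$ is at least $\frac12\log2$. The function $\tilde F+\frac12\log2$ attains this bound.*

*Proof.* Sum out the trees attached to $C$, and let $M$ be the product of the $2\times2$ transfer matrices around $C$. It has positive entries and $\det M\ge0$, so its eigenvalues satisfy $\lambda_1>\lambda_2\ge0$.

The fixed point is unique and is given by the Perron vectors (Weiss, 2000). It depends analytically on $h$ and is thus regular. At this point $e^{-\tilde F}M$ is similar to the product of the stochastic matrices $p^a(x_v\mid x_u)$ around $C$. Hence

$$\tilde F=\log\lambda_1,\qquad F=\log(\lambda_1+\lambda_2)$$

So $0\le F-\tilde F\le\log2$, and $\tilde F+\frac12\log2$ has error at most $\frac12\log2$.

For the lower bound, take far variables $s,t$. Give all edges of $\Gamma$ coupling $J$, let $h_s,h_t\in\{\pm\gamma\}$, and set the other fields to zero. For a function $f$ of the two signs, write

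$$\Delta f=f(+,+)+f(-,-)-f(+,-)-f(-,+)$$

Integrating (9) gives $\Delta G=c\,\Delta\tilde F$.

As $J\to\infty$, the matrix $e^{-|V|J}M$ tends to $\operatorname{diag}(e^{h_s+h_t},e^{-h_s-h_t})$. Hence $\Delta\tilde F\to4\gamma$ and $\Delta F\to2\log\cosh2\gamma$. If the error of $G$ is always at most $\varepsilon$, then

$$|4c\gamma-2\log\cosh2\gamma|\le4\varepsilon\qquad\forall\gamma>0$$

Letting $\gamma\to\infty$ forces $c=1$ and $2\log2\le4\varepsilon$. ∎

## 5 Away from fixed points

Theorem 1 leaves the second-order terms free. They govern the error before convergence, which we treat in §5.1, and the type of the stationary point, which we treat in §5.2.

In §5, $(V,E)$ is an ordinary tree with $n$ variables and degrees at most $b+1$, where $b\ge2$. Fix $\beta>0$ and put $\tau=\tanh\beta$. A model is *admissible* if $|J_a(x_a)|\le\beta$ everywhere, with arbitrary domains and fields. The symbols $C,C'$ now denote positive constants depending only on $b$ and $\beta$.

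For a directed edge $e=(u,v)$ with $a=\{u,v\}$, the message is $w_e=-\alpha_{av}$. Write $f\to e$ if $f=(u',u)$ with $u'\ne v$. One round of parallel BP is

$$(Tw)_e=\overline{\log\textstyle\sum_{x_u}\exp\big[J_a+h_u+\sum_{f\to e}w_f\big]}$$

Let $w^*$ be its fixed point, and let $\|g\|_\circ=(\max g-\min g)/4$. In this notation, the contraction bound of (Ihler et al., 2005, Theorem 8) states that

$$\|(Tw)_e-w_e^*\|_\circ\le\varphi\Big(\sum_{f\to e}\|w_f-w^*_f\|_\circ\Big)\qquad(10)$$

where $\varphi(y)=\operatorname{artanh}(\tau\tanh y)\le\min\{\tau y,\beta\}$.

Second derivatives of the terms of (2) are covariances. So at every $w$, the Hessian with respect to messages satisfies

$$|\mathrm D^2\tilde F[\xi,\zeta]|\le C\sum_{e\sim f}\|\xi_e\|_\circ\|\zeta_f\|_\circ\qquad(11)$$

Here $e\sim f$ means that the two messages occur in a common term. Each $e$ has at most $C$ such partners.

In the proofs we choose a root and call a directed edge *upward* if it points towards the root.

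### 5.1 Error before convergence

Let $\tilde F_k(\eta)$ be the value of $\tilde F$ after $k\ge1$ rounds started from $w=0$. As a function of the model it has range $4k+2$. So does the sum of the outputs of any deterministic $k$-round message-passing algorithm, whatever its messages are. Let

$$\delta_k=\begin{cases}(b\tau)^k&\text{if }b\tau<1\\ k^{-1/2}&\text{if }b\tau=1\\ 1&\text{if }b\tau>1\end{cases}$$

**Theorem 3.** *For every $k\ge1$, the following hold.*

- *(a) Every admissible model satisfies $|\tilde F_k-F|\le Cn\tau^k\delta_k$.*
- *(b) There are arbitrarily large trees on which every function of the model of range $4k+2$ differs from $F$ by at least $C'n\tau^k\delta_k$ on some admissible Ising model.*

*Proof.* (a) First we show that $\tilde F=F$ as soon as the upward messages are exact, whatever the downward ones are. For each edge $a$ with child $u$ and parent $v$, the function $\log\sum_{x_u}\exp[\theta_a+\theta_u]$ is then a constant $\kappa_a$. Thus $F^a=F^v+\kappa_a$, and (2) collapses to $F^{\rm root}+\sum_a\kappa_a$. Summing out the variables from the leaves gives the same value for $F$.

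Let $\xi=T^k0-w^*$, and split it as $\xi^\uparrow+\xi^\downarrow$. Then

$$\tilde F_k-F=\int_0^1\mathrm D\tilde F(w^*+\xi^\downarrow+\lambda\xi^\uparrow)[\xi^\uparrow]\,\mathrm d\lambda$$

Since $\mathrm D\tilde F(w^*)=0$, bound (11) gives

$$|\tilde F_k-F|\le C\max_e\|\xi_e\|_\circ\sum_{e\text{ upward}}\|\xi_e\|_\circ$$

Initially every message error is at most $\beta$. All predecessors of an upward edge are upward, and each upward edge precedes at most one upward edge. By (10), the sum shrinks by the factor $\tau$ in each round, so it is at most $n\beta\tau^k$.

The maximum is at most $y_k$, where $y_0=\beta$ and $y_{j+1}=\varphi(by_j)$. Clearly $y_k\le\beta\min\{1,(b\tau)^k\}$. If $b\tau=1$, then $\varphi(by)<y$ for $y>0$, so $y_j\to0$. The expansion $\varphi(by)=y-\frac13(b^2-1)y^3+O(y^5)$ then gives $y_{j+1}^{-2}-y_j^{-2}\to\frac23(b^2-1)$. In all cases $y_k\le C\delta_k$.

(b) Put $\ell=k+1$. Take a rooted tree of depth $\ell$ with $N_j$ variables at depth $j$, each having $b_j=N_{j+1}/N_j\in\{1,b\}$ children. Join the roots of two copies by an edge, and give all edges coupling $\beta$. The leaves of the left copy get a common field $\pm1$, and those of the right copy get another common field $\pm1$. All other fields are zero.

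No term of a function of range $4k+2$ involves both a left and a right leaf. Its mixed difference $\Delta$ in the two signs is therefore zero. Let $q$ be the mean of the root in a single copy with fields $+1$. Then

$$\Delta F=2\log\frac{1+\tau q^2}{1-\tau q^2}\ge4\tau q^2$$

So the error is at least $\tau q^2$ on one of the four models.

We bound $q$ by a sum familiar from (Pemantle & Peres, 2010). The means of subtree roots satisfy $q_\ell=\tanh1$ and $q_j=\tanh(b_j\operatorname{artanh}(\tau q_{j+1}))$. Since $\coth^2y\le1+y^{-2}$, we get $q_j^{-2}\le1+(b_j\tau q_{j+1})^{-2}$. As $q=q_0$ and $\coth^21<2$,

$$q^{-2}\le2\sum_{j=0}^\ell(\tau^jN_j)^{-2}\qquad(12)$$

If $b\tau<1$, take $N_j=b^j$. If $b\tau\ge1$, take $N_j$ to be

$$\min\{b^j,\ \delta_\ell\,\tau^{-(j+\ell)/2}\}$$

rounded down to a power of $b$. This minimum equals 1 at $j=0$, and its successive ratios lie in $[1,b]$, so the choice is valid. For it,

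$$(\tau^jN_j)^{-2}\le b^2\big[(b\tau)^{-2j}+\delta_\ell^{-2}\tau^{\ell-j}\big]$$

In every case, (12) gives $q^{-2}\le C\delta_\ell^{-2}$, while $n=2\sum_jN_j\le C\delta_\ell\tau^{-\ell}$. Hence $\tau q^2\ge C'n\tau^k\delta_k$.

For larger trees, chain copies of this tree by edges of zero coupling, alternately between two left leaves and two right leaves. Use the same two signs in all copies. Left and right leaves come no closer, and $\Delta F$ and $n$ grow by the same factor. ∎

Thus the error of $\tilde F_k$ per variable decays exponentially at every temperature. This holds even for $b\tau>1$, where individual beliefs can remain wrong by a constant after any fixed number of rounds.

### 5.2 Saddle or minimum

On trees, the Bethe variational problem expresses $F$ as a maximum. Upper bounds such as those of (Wainwright et al., 2005) are instead minimized over reparameterizations. We ask whether a smooth local rule can have this second form and be exact on all admissible trees. The answer changes at $b\tau^2=1$, the threshold of (Kesten & Stigum, 1966).

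**Theorem 4.**

- *(a) If $b\tau^2<1$, there is $\kappa=\kappa(b,\beta)$ such that the primal function of range 2*
$$G=\tilde F+\kappa\sum_e\|(Tw)_e-w_e\|_2^2$$
*satisfies $G\ge F$ for all admissible models and all messages, with equality exactly at the fixed point.*
- *(b) Let $b\tau^2\ge1$ and fix $r$. On the complete $b$-ary tree of depth $\ell$, consider Ising models with all couplings $\beta$. Let $G_\ell$ be a $C^2$ function of range $r$ that, for all fields, has a local minimum in $\alpha$ of value $F$ at the fixed point. Then the largest absolute value of a second partial derivative of $G_\ell$ at $h=0$, $\alpha=0$ tends to infinity with $\ell$.*

A local rule that does not depend on the tree meets only finitely many different neighbourhoods at the point in (b). Its second derivatives there are bounded, so (b) excludes every such rule.

*Proof.* (a) The residual $(Tw)_e-w_e$ is $\log\sum_{x_u}\exp[\theta_a+\theta_u]$ minus its average, so $G$ has range 2. Put $\varepsilon_e=\|w_e-w^*_e\|_\circ$ and $\rho_e=\|(Tw)_e-w_e\|_\circ$. By (10),

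$$\varepsilon_e\le\rho_e+\tau\sum_{f\to e}\varepsilon_f$$

The matrix of the relation $f\to e$ has row and column sums at most $b$. Among upward edges, each edge has at most one successor. Among downward edges, each has at most one predecessor. These two diagonal blocks therefore have norm at most $\sqrt b$. In Euclidean norms,

$$\|\varepsilon^\uparrow\|\le\|\rho\|+\tau\sqrt b\,\|\varepsilon^\uparrow\|,\qquad\|\varepsilon^\downarrow\|\le\|\rho\|+\tau\sqrt b\,\|\varepsilon^\downarrow\|+\tau b\,\|\varepsilon^\uparrow\|$$

Since $\tau\sqrt b<1$, we get $\|\varepsilon\|\le C\|\rho\|$. Stationarity and (11) give $|\tilde F-F|\le C'\|\rho\|^2$. As $\|g\|_\circ\le\|g\|_2$, any $\kappa>C'$ works.

(b) Write $G=G_\ell$ and $Y=\partial\alpha^*/\partial h$. Along the fixed points, $G_\alpha=0$ and $F_h=G_h$. Differentiating both identities gives

$$F_{hh}=G_{hh}-Y^\top G_{\alpha\alpha}Y\preceq G_{hh}$$

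where the inequality holds because $G_{\alpha\alpha}\succeq0$ at a local minimum. The matrix $F_{hh}$ is the covariance matrix of the spins. At $h=0$, its Rayleigh quotient on the indicator of the leaves is

$$1+\sum_{j=1}^\ell(b-1)b^{j-1}\tau^{2j}\ge\ell/2$$

So the norm of $G_{hh}$ is at least $\ell/2$. The number of non-zero entries in each of its rows is bounded in terms of $b$ and $r$, so the largest entry tends to infinity in absolute value. ∎

## 6 Conclusion

We have shown that the function of (Werner, 2010) is, apart from trivial modifications, the only local function stationary at BP fixed points. A loop correction that is stationary and exact on a single cycle must therefore change the messages or give up locality. On trees, the same function is an optimal estimator before convergence, up to a constant factor. Its saddle can be made a smooth minimum exactly below the Kesten–Stigum threshold.

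Some questions remain. On graphs with short cycles, our function $\Psi$ may depend on the branch, and we do not know whether this can happen for analytic $G$. The proof of Theorem 1 varies the interactions, so it does not cover functions that are stationary only for one fixed $J$. Finally, we have not considered generalized BP, where one may ask whether the Kikuchi function is unique in the same sense.
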